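\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\DeclareMathOperator{\diag}{diag}
\newcommand{\rank}{\mathrm{rk}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Quasi optimal cross approximation on principal submatrices without semidefiniteness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetric positive semidefinite (SPSD) matrix has a cross approximation on an $r\times r$ principal submatrix whose nuclear norm error is within a factor $r+1$ of the best rank $r$ error. We prove that, up to an absolute constant, semidefiniteness is not needed. Every Hermitian, complex symmetric or accretive matrix has a principal cross approximation on at most $r$ indices that is within a factor $\mathcal O(r)$ of the best rank $r$ error. No oversampling and no modification of the core matrix are used. The order is optimal, and the factor cannot be smaller than $(1+\sqrt2)r+1$. We then answer a question of Massei on diagonally dominant matrices: they admit the sharp factor $r+1$ in every Schatten $p$-norm with $1\leq p\leq 2$, while for $p>2$ the factor must depend on the size of the matrix.
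\end{abstract}

\section{Introduction}
Let $A\in\mathbb C^{n\times n}$. We call $J\subset\{1,\dots,n\}$ \emph{admissible} if $A(J,J)$ is invertible, and we associate with such a set the \emph{principal cross approximation}, or column Nystr\"om approximation,
$$
A_J:=A(:,J)\,A(J,J)^{-1}A(J,:),\qquad A_\emptyset:=0 .
$$
Massei \cite[Theorem 3.1]{massei} proved that if $A$ is SPSD and $1\leq r\leq\rank(A)$, then some admissible $J$ of cardinality $r$ satisfies
\begin{equation}\label{eq:spsd}
\norm{A-A_J}_*\leq (r+1)\sum_{s>r}\sigma_s(A),\qquad
\norm{A-A_J}_F\leq \sqrt{n-r}\,(r+1)\Big(\sum_{s>r}\sigma_s(A)^2\Big)^{1/2}.
\end{equation}
The second bound follows from the first by the Cauchy--Schwarz inequality. The first one is the Gram matrix form of the volume sampling theorem of \cite{drvw}, see also \cite{bw}, and its factor $r+1$ is optimal. In this work we strengthen the result by weakening its hypothesis. We treat two situations:
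\begin{itemize}
\item[$(i)$] $A=A^\top$, or $\omega A$ is \emph{accretive} for some $|\omega|=1$, meaning that $\omega A+(\omega A)^*$ is positive semidefinite;
\item[$(ii)$] $A$ is \emph{diagonally dominant}, that is $|A_{ii}|\geq\sum_{j\neq i}|A_{ij}|$ for all $i$.
\end{itemize}
Case $(i)$ contains all Hermitian matrices, definite or not (take $\omega=\mathrm i$). Some hypothesis is necessary, since the rank one matrix $e_1e_2^\top$ has no nonempty admissible set.

\paragraph{Symmetric and accretive matrices.}
If rows and columns are selected independently, every matrix has a cross approximation within a factor $r+1$ of the best one in the Frobenius norm \cite{zo,osinsky,arp}. However, such an approximation does not in general preserve symmetry. Principal cross approximations do, but for indefinite $A$ the core $A(J,J)$ can be nearly singular even when $A(:,J)$ is a good set of columns, and the error can be arbitrarily large \cite{np}. The known remedies change the approximant. Nakatsukasa and Park \cite{np} use oversampled random sketches and a truncated core. Chen, Nakatsukasa, Narendran and Park \cite{cnnp} replace $A(J,J)^{-1}$ with the solution of a sketched least squares problem. For indefinite matrices, we know of no published nuclear norm bound for $A_J$ itself with $|J|\leq r$ and a factor independent of $n$.

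In Section~\ref{sec:sym} we prove such a bound with the factor $C(r+1)$, where $C$ is an absolute constant. The dependence on $r$ is optimal. The value of $C$ given by the proof is very large, and we do not determine the best one; in Section~\ref{sec:lower1} we show that it is at least $1+\sqrt2$.

\paragraph{Diagonally dominant matrices.}
For these matrices the maximum volume is attained at a principal submatrix \cite{ckm}. Together with \cite{gt}, this gives a set $J$ for which the entries of $A-A_J$ are at most $(r+1)\sigma_{r+1}(A)$ in modulus. Passing from this estimate to the nuclear or Frobenius norm introduces a dependence on $n$. Whether an analogue of \eqref{eq:spsd} holds was left open in \cite[Section 4]{massei}.

In Section~\ref{sec:dd} we show that it does, with the same factor $r+1$ in the nuclear norm and without the factor $\sqrt{n-r}$ in the Frobenius norm. The proof combines a selection theorem of Osinsky \cite{osinsky} with the discrete maximum principle.

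\paragraph{Notation.}
We write $\norm{\cdot}_{(p)}$ for the Schatten $p$-norm, so that $\norm{\cdot}_*=\norm{\cdot}_{(1)}$ and $\norm{\cdot}_F=\norm{\cdot}_{(2)}$. The Euclidean and spectral norms are denoted by $\norm{\cdot}_2$, and $\mathbf 1$ is the vector of all ones. We set
$$
\tau_r(A):=\sum_{s>r}\sigma_s(A)=\min_{\rank(M)\leq r}\norm{A-M}_* .
$$
The volume of a square matrix is $\mathcal V(M):=|\det M|$, and the empty matrix has volume $1$. The residual $A-A_J$ vanishes outside the Schur complement $S_J(A):=(A-A_J)(J^c,J^c)$, which we index by $J^c$. We use the following standard facts \cite[Section 0.8.5]{hj}. If $S=S_J(A)$ and $K\subset J^c$, then
\begin{equation}\label{eq:schur}
\begin{gathered}
\det A(J\cup K,J\cup K)=\det A(J,J)\det S(K,K),\\
S_{J\cup K}(A)=S_K(S),\qquad S^{-1}=A^{-1}(J^c,J^c),
\end{gathered}
\end{equation}
whenever the inverses involved exist.

\section{Quasi optimal cross approximation of symmetric and accretive matrices}\label{sec:sym}
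The proof of \eqref{eq:spsd} draws $J$ with probability proportional to $\mathcal V(A(J,J))$. It relies on the fact that, for an SPSD matrix, the two quantities
$$
v_m(A):=\sum_{|J|=m}\mathcal V(A(J,J)),\qquad
\mathcal E_m(A):=\sum_{s_1<\dots<s_m}\sigma_{s_1}(A)\cdots\sigma_{s_m}(A)
$$
coincide. For an indefinite matrix, cancellation can make $v_r(A)$ much smaller than $\mathcal E_r(A)$, or even zero. In the latter case no set of cardinality $r$ is admissible, so smaller sets must be allowed.

\subsection{Existence result}
\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $A\in\mathbb C^{n\times n}$ be such that $A=A^\top$, or such that $\omega A$ is accretive for some $|\omega|=1$. Then for every $r\in\{1,\dots,n\}$ there is an admissible set $J$ with $|J|\leq r$ and
\begin{equation}\label{eq:main}
\norm{A-A_J}_*\leq\gamma\,(r+1)\sum_{s>r}\sigma_s(A),\qquad
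\gamma:=\min\Big\{C,\ \frac{\mathcal E_r(A)}{v_r(A)}\Big\},
\end{equation}
where $\gamma:=C$ if $v_r(A)=0$. If $\gamma<C$, one can take $|J|=r$.
\end{theorem}

For an SPSD matrix of rank at least $r$ we have $\gamma=1$, and we recover \eqref{eq:spsd}. The main content of the theorem is the uniform bound $\gamma\leq C$. We prove it with $C=2^{26}$, making no attempt to optimize this value.

Multiplication by $\omega$ does not affect the statement. Hence we work with the class $\mathcal C$ of square matrices that are symmetric or accretive. We begin with two lemmas on volumes. The first one holds for all matrices and extends the computation in \cite{massei}.

\begin{lemma}\label{lem:vol}
Let $A\in\mathbb C^{n\times n}$. Then:
\begin{itemize}
\item[$(i)$] $v_m(A)\leq\mathcal E_m(A)$ for all $m$;
\item[$(ii)$] summing over the admissible sets of cardinality $r$,
$$
\sum_J\mathcal V(A(J,J))\,\norm{A-A_J}_*\leq(r+1)\,\mathcal E_r(A)\,\tau_r(A).
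$$
\end{itemize}
\end{lemma}
\begin{proof}
Let $A=U\Sigma W^*$ be an SVD and put $\sigma_L:=\prod_{s\in L}\sigma_s(A)$. For ordered index sets $I,I'$ of cardinality $m$, the Binet--Cauchy formula gives
$$
\det A(I,I')=\sum_{|L|=m}\sigma_L\det U(I,L)\,\overline{\det W(I',L)}.
$$
It also gives $\sum_{|I|=m}|\det U(I,L)|^2=\sum_{|I|=m}|\det W(I,L)|^2=1$, where $I$ runs over subsets.

\noindent\fbox{$(i)$} Take $I=I'$, pass to absolute values, sum over $I$ and use the Cauchy--Schwarz inequality.

\noindent\fbox{$(ii)$} Let $(J,i)$ be the list $J$ with $i$ appended. The $(i,j)$ entry of $\det A(J,J)\,S_J(A)$ is $\det A((J,i),(J,j))$. Thus the formula above writes this matrix as a sum of matrices of rank at most one, indexed by $L$, and
$$
\mathcal V(A(J,J))\norm{A-A_J}_*\leq\sum_{|L|=r+1}\frac{\sigma_L}{2}\sum_{i\notin J}\Big(|\det U((J,i),L)|^2+|\det W((J,i),L)|^2\Big).
$$
A set of cardinality $r+1$ arises from at most $r+1$ pairs $(J,i)$. So the sum over $J$ is at most $(r+1)\mathcal E_{r+1}(A)$. Finally $\mathcal E_{r+1}(A)\leq\mathcal E_r(A)\tau_r(A)$, because the largest element of $L$ exceeds $r$.
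\end{proof}

The structure of $\mathcal C$ enters through the next lemma. It bounds from below the generating function
$$
F_A(x):=\sum_{m\geq0}v_m(A)\,x^m,
$$
and it compares the left and right dominant singular subspaces. Given $k$, we split an SVD as
\begin{equation}\label{eq:split}
A=U_1\Sigma_1W_1^*+U_2\Sigma_2W_2^*,\qquad P:=U_1U_1^*,\quad Q:=W_1W_1^*,
\end{equation}
where $\Sigma_1$ contains the $k$ largest singular values. We abbreviate $\sigma_s:=\sigma_s(A)$.

\begin{lemma}\label{lem:class}
Let $A\in\mathcal C$ be of size $n\times n$. Then:
\begin{itemize}
\item[$(i)$] $S_J(A)\in\mathcal C$ for every admissible $J$; moreover, $A_{tt}=0$ implies $|A_{it}|=|A_{ti}|$ for all $i$;
\item[$(ii)$] $F_A(x)\geq\prod_{s=1}^n(1+x^2\sigma_s^2)^{1/2}$ for all $x>0$;
\item[$(iii)$] if $1\leq k<n$ and $\sigma_k>0$, the SVD in \eqref{eq:split} can be chosen so that
$$
\sum_{j=1}^n\min\{P_{jj},Q_{jj}\}\geq k-3\sum_{s\leq k}\sqrt{\sigma_{k+1}/\sigma_s}.
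$$
\end{itemize}
\end{lemma}
\begin{proof}
\fbox{$(i)$} Put $\Pi:=\Id(:,J)A(J,J)^{-1}A(J,:)$ and $R:=A-A_J=A(\Id-\Pi)$. Since $R(J,:)=0$, we have $\Pi^*R=\Pi^\top R=0$. Therefore
$$
R=(\Id-\Pi)^*A(\Id-\Pi)=(\Id-\Pi)^\top A(\Id-\Pi),
$$
so $R$ and its principal submatrix $S_J(A)$ belong to $\mathcal C$. The second claim is clear if $A$ is symmetric. If $A$ is accretive, the semidefinite matrix $A+A^*$ has a zero in position $(t,t)$, hence its $t$-th column vanishes.

\noindent\fbox{$(ii)$} By scaling we may assume $x=1$. If $A$ is accretive, then $(\Id+A)^*(\Id+A)\succeq\Id+A^*A$. Since $\det(\Id+A)$ is the sum of all principal minors,
$$
F_A(1)\geq|\det(\Id+A)|\geq\det(\Id+A^*A)^{1/2}.
$$
If $A$ is symmetric, consider
$$
\varphi(z):=\det\begin{bmatrix}\diag(z)&A\\-\overline A&\diag(z)\end{bmatrix},\qquad z\in\mathbb R^n .
$$
Every complex matrix of the form $\left[\begin{smallmatrix}M&N\\-\overline N&\overline M\end{smallmatrix}\right]$ with square blocks has a nonnegative determinant \cite[Section 4]{zhang}. So $\varphi$ is a nonnegative polynomial of degree at most two in each variable. Write $\varphi=\varphi_2z_n^2+\varphi_1z_n+\varphi_0$. Then $\varphi_0$ and $\varphi_2$ are nonnegative polynomials in the other variables, and $\varphi_1^2\leq4\varphi_0\varphi_2$. Hence $\sqrt\varphi\leq\sqrt{\varphi_0}+\sqrt{\varphi_2}$ at $z_n=1$. Repeating this for each variable gives
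$$
\sqrt{\varphi(\mathbf 1)}\leq\sum_J\sqrt{\kappa_J},
$$
where $\kappa_J$ is the coefficient of $\prod_{j\notin J}z_j^2$ in $\varphi$. This is the claim, because
$$
\kappa_J=\det\begin{bmatrix}0&A(J,J)\\-\overline{A(J,J)}&0\end{bmatrix}=\mathcal V(A(J,J))^2,\qquad
\varphi(\mathbf 1)=\det(\Id+\overline AA)=\det(\Id+A^*A).
$$

\noindent\fbox{$(iii)$} A symmetric matrix has an SVD with $W=\overline U$ (the Takagi factorization \cite[Section 4.4]{hj}), and then $P_{jj}=Q_{jj}$ for all $j$. Let $A$ be accretive, put $G:=A+A^*$, and let $u_s,w_s$ be the $s$-th left and right singular vectors, $s\leq k$. A unit vector $y$ with $Qy=0$ satisfies $\norm{Ay}_2\leq\sigma_{k+1}$. Since $G\succeq0$, we have
$$
|y^*Gw_s|^2\leq(y^*Gy)(w_s^*Gw_s)\leq4\sigma_{k+1}\sigma_s .
$$
From $\sigma_s\,y^*u_s=y^*Gw_s-(Ay)^*w_s$ we obtain
$$
\norm{(\Id-Q)u_s}_2\leq2\sqrt{\sigma_{k+1}/\sigma_s}+\sigma_{k+1}/\sigma_s\leq3\sqrt{\sigma_{k+1}/\sigma_s}.
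$$
The same argument for $A^*$ gives the same bound on $\norm{(\Id-P)w_s}_2$. As $P-Q=(\Id-Q)P-Q(\Id-P)$,
$$
\sum_j|P_{jj}-Q_{jj}|\leq\norm{P-Q}_*\leq6\sum_{s\leq k}\sqrt{\sigma_{k+1}/\sigma_s}.
$$
We conclude with the identity $\sum_j\min\{P_{jj},Q_{jj}\}=k-\frac12\sum_j|P_{jj}-Q_{jj}|$.
\end{proof}

The proof of Theorem~\ref{thm:main} is an induction on the number $k$ of indices that may still be selected. It distinguishes two cases, according to the size of
$$
\varepsilon_k(A):=\frac1k\sum_{s\leq k}\min\Big\{1,\frac{\tau_k(A)}{\sigma_s}\Big\}.
$$
If $\varepsilon_k(A)$ is small, one step of Gaussian elimination almost preserves the quantity $(k+1)\tau_k(A)$. Otherwise we select all the remaining indices at once by sampling. The threshold will tend to zero like a power of $k$, so the losses in the elimination steps have a bounded product. We call a matrix \emph{generic} if all its principal submatrices are invertible. We treat generic matrices first and remove this restriction at the end.

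\subsection{Eliminating one index}
The next lemma adapts the oblique projection step of Osinsky \cite{osinsky}, see also \cite{arp}. Here the projection acts on both sides of $A^{-1}$. This creates an additional rank one term, which has to be taken into account when choosing the pivot.

\begin{lemma}\label{lem:step}
Let $A\in\mathcal C$ be generic of size $n\times n$, let $1\leq k<n$, and assume $\varepsilon:=\varepsilon_k(A)\leq1/64$. Then there is a set $J$ with $|J|\leq1$ and
$$
k\,\tau_{k-1}(S_J(A))\leq\big(k+1+8\sqrt\varepsilon\big)\,\tau_k(A).
$$
\end{lemma}
\begin{proof}
Put $T:=\tau_k(A)>0$, $\sigma:=\sigma_{k+1}$ and $\delta:=(1+8\sqrt\varepsilon)T/k\leq2T$. We need $\tau_{k-1}(S_J(A))\leq T+\delta$. If $\sigma_k\leq\delta$, the empty set works. So assume $\sigma_k>\delta$. Then, for $s\leq k$,
\begin{equation}\label{eq:ratios}
\sigma/\sigma_s\leq\min\{1,T/\sigma_s\},\qquad \delta/\sigma_s\leq2\min\{1,T/\sigma_s\}.
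\end{equation}

\emph{Choice of the pivot.} Take the SVD of Lemma~\ref{lem:class}$(iii)$ and define
\begin{gather*}
H:=W_1\Sigma_1^{-1}U_1^*,\qquad X:=U_2\Sigma_2^{1/2},\qquad Y:=W_2\Sigma_2^{1/2},\\
\mu_j:=\min\{P_{jj},Q_{jj}\},\qquad c_j:=\mu_j-(\sigma+\delta)|H_{jj}|,\qquad
t_j:=\tfrac12\big(\norm{X^*e_j}_2^2+\norm{Y^*e_j}_2^2\big).
\end{gather*}
We have $\sum_jt_j=T$ and $\sum_j|H_{jj}|\leq\norm H_*=\sum_{s\leq k}\sigma_s^{-1}$. By Lemma~\ref{lem:class}$(iii)$, \eqref{eq:ratios} and the Cauchy--Schwarz inequality,
$$
\sum_jc_j\geq k\big(1-3\sqrt\varepsilon-3\varepsilon\big)\geq k\big(1-4\sqrt\varepsilon\big).
$$
Since $\sqrt\varepsilon\leq1/8$, we have $(1+8\sqrt\varepsilon)(1-4\sqrt\varepsilon)\geq1$, and so $\delta\sum_jc_j\geq T=\sum_j t_j$. Consequently some index $j$ satisfies $c_j>0$ and $t_j\leq\delta c_j$. Fix it, note that $\mu_j>0$, and put $b:=|H_{jj}|/\mu_j$ and $d:=t_j/\mu_j$. Then $(\sigma+\delta)b<1$ and $d\leq\delta(1-(\sigma+\delta)b)$. In particular,
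\begin{equation}\label{eq:pivot}
bd<1,\qquad d\,\big(1+(\sigma+\delta)b\big)\leq\delta .
\end{equation}

\emph{A low-rank approximation of $S:=S_{\{j\}}(A)$.} Let
\begin{gather*}
u:=Pe_j/P_{jj},\qquad w:=Qe_j/Q_{jj},\qquad f:=X^*e_j,\qquad g:=Y^*e_j,\\
\widetilde X:=X-uf^*,\qquad \widetilde Y:=Y-wg^* .
\end{gather*}
From $A^{-1}=H+W_2\Sigma_2^{-1}U_2^*$ we get $Y^*A^{-1}X=\Id$, $Y^*A^{-1}u=0$ and $w^*A^{-1}X=0$. Therefore
$$
M:=\widetilde Y^*A^{-1}\widetilde X=\Id_{n-k}+\beta gf^*,\qquad \beta:=w^*A^{-1}u=\frac{H_{jj}}{P_{jj}Q_{jj}}.
$$
Since $|\beta|\norm f_2\norm g_2\leq bd<1$, the matrix $M$ is invertible and $M^{-1}=\Id-\beta gf^*/(1+\beta f^*g)$.

The $j$-th rows of $\widetilde X$ and $\widetilde Y$ are zero; let $\widehat X$ and $\widehat Y$ be obtained by deleting them. By \eqref{eq:schur}, $M=\widehat Y^*S^{-1}\widehat X$. Hence $S^{-1}\widehat X$ has rank $n-k$, and
$$
\big(S-\widehat XM^{-1}\widehat Y^*\big)S^{-1}\widehat X=0 .
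$$
The matrix in parentheses has size $n-1$, so its rank is at most $k-1$. It follows that
\begin{equation}\label{eq:tail}
\tau_{k-1}(S)\leq\norm{\widetilde XM^{-1}\widetilde Y^*}_*\leq\norm{\widetilde X}_F\norm{\widetilde Y}_F+\frac{bd}{1-bd}\norm{\widetilde X}_2\norm{\widetilde Y}_2 .
\end{equation}

\emph{The error.} Since $X^*u=0$ and $Y^*w=0$, we have
$$
\widetilde X^*\widetilde X=\Sigma_2+ff^*/P_{jj},\qquad \widetilde Y^*\widetilde Y=\Sigma_2+gg^*/Q_{jj}.
$$
The arithmetic-geometric mean inequality gives $\norm{\widetilde X}_F\norm{\widetilde Y}_F\leq T+d$ and $\norm{\widetilde X}_2\norm{\widetilde Y}_2\leq\sigma+d$. Inserting these bounds in \eqref{eq:tail} and using \eqref{eq:pivot}, we obtain
\[
\tau_{k-1}(S)\leq T+d+\frac{bd(\sigma+d)}{1-bd}=T+\frac{d(1+\sigma b)}{1-bd}\leq T+\delta.\qedhere
\]
\end{proof}

\subsection{Selecting the remaining indices}
We now draw a set of random cardinality, with probability proportional to $x^{|J|}\mathcal V(A(J,J))$. For SPSD matrices this is the determinantal point process used for Nystr\"om approximation in \cite{dkm}. In our setting it gives an error of order $\tau_k(A)+k\log(k)/x$. The key point is that, when $\varepsilon_k(A)$ is not small, the cardinality is likely to be at most $k$ even if $x\,\tau_k(A)$ grows like a power of $k$. This absorbs the logarithm. The threshold is
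$$
\theta_k:=\tfrac12\,k^{-7/24}+2^{-7}k^{-1/12}<1 .
$$

\begin{lemma}\label{lem:sample}
Let $A\in\mathcal C$ be generic of size $n\times n$, let $1\leq k<n$, and assume $8\sqrt{\varepsilon_k(A)}>\theta_k$. Then there is a set $J$ with $|J|\leq k$ and
$$
\norm{A-A_J}_*\leq2^{23}(k+1)\,\tau_k(A).
$$
\end{lemma}
\begin{proof}
Put $T:=\tau_k(A)$, $\xi:=2^{-16}k^{1/8}$ and $x:=\xi/T$. On the subsets of $\{1,\dots,n\}$ consider the distribution
$$
\mathbb P(J):=x^{|J|}\,\mathcal V(A(J,J))/F_A(x).
$$

\emph{The cardinality.} For $s\leq k$ let $a_s:=(1+x^2\sigma_s^2)^{-1/2}$ and $b_s:=x\sigma_sa_s$, so that $a_s^2+b_s^2=1$. Let $a:=(\frac1k\sum_{s\leq k}a_s^2)^{1/2}$, and note that $\sum_{s\leq k}a_s\leq ka$. Bounding a minimum by a convex combination,
$$
\min\{1,T/\sigma_s\}\leq a_s^2+b_s^2\,T/\sigma_s=a_s^2+\xi a_sb_s\leq a_s^2+\xi a_s .
$$
Thus $\varepsilon_k(A)\leq a^2+\xi a$. If we had $a\leq2^{-4}k^{-7/24}$, then $8\sqrt{\varepsilon_k(A)}\leq8a+8\sqrt{\xi a}\leq\theta_k$, against the hypothesis. Hence
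\begin{equation}\label{eq:a}
ka^3\geq2^{-12}k^{1/8}=16\xi .
\end{equation}
Let $\eta:=a/4\leq1/4$. By Lemma~\ref{lem:vol}$(i)$,
\begin{align*}
\sum_{m>k}v_m(A)x^m&\leq\eta^{k+1}\sum_{m\geq0}\mathcal E_m(A)(x/\eta)^m
=\eta^{k+1}\prod_{s=1}^n(1+x\sigma_s/\eta)\\
&\leq\eta\,\mathrm e^{\xi/\eta}\prod_{s\leq k}(\eta+x\sigma_s).
\end{align*}
By Lemma~\ref{lem:class}$(ii)$, $F_A(x)\geq\prod_{s\leq k}a_s^{-1}$. Using $b_s\leq1-a_s^2/2$ and then \eqref{eq:a}, we find
\begin{equation}\label{eq:card}
\begin{aligned}
\mathbb P(|J|>k)&\leq\eta\,\mathrm e^{\xi/\eta}\prod_{s\leq k}(\eta a_s+b_s)
\leq\eta\exp\Big(\frac\xi\eta+k\eta a-\frac{ka^2}2\Big)\\
&=\eta\exp\Big(\frac{4\xi}a-\frac{ka^2}4\Big)\leq\frac14 .
\end{aligned}
\end{equation}

\emph{The volumes of the residual.} By \eqref{eq:schur}, for every $m\geq1$,
$$
\sum_{|J|\leq k}\mathbb P(J)\,v_m(S_J(A))\,x^m
=\sum_{|J|\leq k}\ \sum_{K\subset J^c,\,|K|=m}\mathbb P(J\cup K)\leq\binom{k+m}m .
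$$
Indeed, a set $L$ can occur as $J\cup K$ only if $|L|\leq k+m$, and then it occurs $\binom{|L|}{m}$ times. Therefore the quantity
$$
\Gamma(J):=\sum_{m\geq1}\binom{k+m}m^{-1}v_m(S_J(A))\,(x/2)^m
$$
satisfies $\sum_{|J|\leq k}\mathbb P(J)\Gamma(J)\leq1$. In view of \eqref{eq:card}, there is a set $J$ with $|J|\leq k$ and $\Gamma(J)\leq2$. For $S:=S_J(A)$ and $0<z<x/2$ it follows that
$$
F_S(z)\leq2\sum_{m\geq0}\binom{k+m}m(2z/x)^m=2\,(1-2z/x)^{-(k+1)}.
$$

\emph{The singular values of the residual.} Since $S\in\mathcal C$, Lemma~\ref{lem:class}$(ii)$ gives $(z\,\sigma_m(S))^m\leq F_S(z)$ for all $m\geq1$; here $\sigma_m(S):=0$ if $m$ exceeds the size of $S$. The choice $z=\frac{xm}{2(k+1+m)}$ yields $F_S(z)\leq2\mathrm e^m$, and hence
$$
\sigma_m(S)\leq\frac{4\mathrm e}x\Big(1+\frac{k+1}m\Big).
$$
We sum over $m\leq2k$ and use $4+\log k\leq8k^{1/8}$:
$$
\sum_{m\leq2k}\sigma_m(S)\leq\frac{11}x(k+1)(4+\log k)\leq88\cdot2^{16}(k+1)T .
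$$
Finally, $\rank(A_J)\leq k$ implies $\tau_{2k}(S)=\tau_{2k}(A-A_J)\leq\tau_k(A)=T$. Adding the last two bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $v_r(A)>0$, Lemma~\ref{lem:vol}$(ii)$ provides an admissible set of cardinality $r$ with error at most $(r+1)\tau_r(A)\mathcal E_r(A)/v_r(A)$. It remains to find, for every $A\in\mathcal C$, an admissible $J$ such that
\begin{equation}\label{eq:goal}
|J|\leq r,\qquad\norm{A-A_J}_*\leq2^{26}(r+1)\,\tau_r(A).
\end{equation}

\emph{Generic matrices.} Let $C_k:=2^{23}\prod_{i=1}^k\big(1+\frac{\theta_i}{i+1}\big)$. For $\alpha>0$ we have $\sum_{i\geq1}\frac{i^{-\alpha}}{i+1}\leq\frac12+\frac1\alpha$, so
$$
\sum_{i\geq1}\frac{\theta_i}{i+1}\leq\frac12\Big(\frac12+\frac{24}7\Big)+2^{-7}\Big(\frac12+12\Big)<2.07<\log8 .
$$
Thus $C_k\leq2^{26}$ for all $k$. We show by induction on $k$ that every generic $A\in\mathcal C$, of any size $n$, has a set $J$ with $|J|\leq k$ and $\norm{A-A_J}_*\leq C_k(k+1)\tau_k(A)$.

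If $k=0$ take $J=\emptyset$, and if $k\geq n$ take all the indices. Let $1\leq k<n$. If $8\sqrt{\varepsilon_k(A)}>\theta_k$, we apply Lemma~\ref{lem:sample}. Otherwise $\varepsilon_k(A)\leq1/64$, and Lemma~\ref{lem:step} gives a set $J_1$ with $|J_1|\leq1$. The matrix $S:=S_{J_1}(A)$ is generic by \eqref{eq:schur}, and it lies in $\mathcal C$ by Lemma~\ref{lem:class}$(i)$. The induction hypothesis gives $K\subset J_1^c$ with $|K|\leq k-1$ and
$$
\norm{A-A_{J_1\cup K}}_*=\norm{S-S(:,K)S(K,K)^{-1}S(K,:)}_*\leq C_{k-1}\,k\,\tau_{k-1}(S).
$$
By Lemma~\ref{lem:step}, the right-hand side is at most $C_{k-1}(k+1+\theta_k)\tau_k(A)=C_k(k+1)\tau_k(A)$.

\emph{Arbitrary matrices.} Fix $n$ and $r$. We prove by downward induction on $t$ that \eqref{eq:goal} can be achieved for every $A\in\mathcal C$ such that all subsets of $\{1,\dots,t\}$ are admissible. The case $t=n$ has just been settled, and the case $t=0$ is our goal.

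Assume the statement for $t$, and let all subsets of $\{1,\dots,t-1\}$ be admissible for $A\in\mathcal C$. For $h>0$ the matrix $A^{(h)}:=A+he_te_t^\top$ belongs to $\mathcal C$. If $t\in J$ and $K=J\setminus\{t\}$, then
\begin{equation}\label{eq:pert}
\det A^{(h)}(J,J)=\det A(J,J)+h\det A(K,K).
\end{equation}
So, for small $h>0$, all subsets of $\{1,\dots,t\}$ are admissible for $A^{(h)}$. Along a sequence $h\to0$, one fixed set $J$ is therefore admissible for $A^{(h)}$ and satisfies \eqref{eq:goal} for $A^{(h)}$. If $J$ is admissible for $A$, we pass to the limit.

If it is not, then $t\in J$, and \eqref{eq:pert} shows that $K=J\setminus\{t\}$ is admissible for $A$. By \eqref{eq:schur}, the matrix $S:=S_K(A)$ has $S_{tt}=0$, and the entries of $S_J(A^{(h)})$ are
$$
S_{il}-S_{it}S_{tl}/h,\qquad i,l\notin J .
$$
They stay bounded along the sequence, so $S_{it}S_{ti}=0$ for all $i$. By Lemma~\ref{lem:class}$(i)$, the row and the column of $S$ with index $t$ vanish. Hence $\norm{A-A_K}_*=\norm{S_J(A^{(h)})}_*$, and letting $h\to0$ shows that $K$ satisfies \eqref{eq:goal} for $A$.
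\end{proof}

\subsection{Sharpness}\label{sec:lower1}
The factor in Theorem~\ref{thm:main} must grow linearly in $r$, and it cannot be reduced to $r+1$. Let $n=r+1$ and $\alpha:=2-\sqrt2$, and consider the real symmetric matrix
$$
A:=(\mathbf 1\mathbf 1^\top-\alpha\,\Id)^{-1},\qquad\tau_r(A)=\frac1{r+1-\alpha}.
$$
The matrix of this form with $\alpha=2$ is used in \cite{ullrich} for the maximum norm. Let $|J|\leq r$ and $m:=n-|J|\geq1$. By \eqref{eq:schur},
$$
\norm{A-A_J}_*=\frac1{m-\alpha}+\frac{m-1}\alpha .
$$
This equals $1+\sqrt2$ for $m=1$ and $m=2$, and it is larger for $m\geq3$. Therefore
$$
\min_{|J|\leq r}\norm{A-A_J}_*=\big((1+\sqrt2)\,r+1\big)\,\tau_r(A).
$$
Padding with zero rows and columns gives an example for every $n>r$. Letting $r\to\infty$ shows that $C\geq1+\sqrt2$.

\section{Quasi optimal cross approximation of diagonally dominant matrices}\label{sec:dd}
For SPSD matrices the factor in the Frobenius norm has to depend on $n$ \cite[Section 3.1]{massei}. We now show that diagonal dominance, with no symmetry assumption, removes this dependence and preserves the factor $r+1$. Matrices that are diagonally dominant by columns are covered by transposition.

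\subsection{Existence result}
\begin{theorem}\label{thm:dd}
Let $A\in\mathbb C^{n\times n}$ be diagonally dominant, $1\leq r\leq\rank(A)$ and $1\leq p\leq2$. Then there is an admissible set $J$ with $|J|=r$ and
$$
\norm{A-A_J}_{(p)}\leq(r+1)\Big(\sum_{s>r}\sigma_s(A)^p\Big)^{1/p}.
$$
\end{theorem}

We need two known facts, whose short proofs we include. The first is due to Osinsky \cite[Theorem 1]{osinsky}; see \cite[Theorem 2.4]{arp} for the probabilistic version. The second is the discrete maximum principle.

\begin{lemma}\label{lem:dd}
Let $1\leq r<n$.
\begin{itemize}
\item[$(i)$] Let $U\in\mathbb C^{n\times r}$ have orthonormal columns and let $U^*X=0$. There is a set $J$ with $|J|=r$ such that $U(J,:)$ is invertible and $\Pi:=U\,U(J,:)^{-1}\Id(J,:)$ satisfies
$$
\norm{(\Id-\Pi)X}_F^2\leq(r+1)\norm X_F^2 .
$$
\item[$(ii)$] If $A$ is diagonally dominant and $|J|=r$, then $A(J,J^c)=A(J,J)N$ for a matrix $N$ with $\sum_l|N_{il}|\leq1$ for all $i$.
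\end{itemize}
\end{lemma}
\begin{proof}
\fbox{$(i)$} Draw $J$ with probability $|\det U(J,:)|^2$, and let $y$ be a column of $X$. The $i$-th entry of $(\Id-\Pi)y$ is zero for $i\in J$. For $i\notin J$ it is a Schur complement, of modulus $\mathcal V([U,y](J\cup\{i\},:))/\mathcal V(U(J,:))$. By the Binet--Cauchy formula,
$$
\mathbb E\norm{(\Id-\Pi)y}_2^2\leq(r+1)\det\big([U,y]^*[U,y]\big)=(r+1)\norm y_2^2 .
$$
Summing over the columns of $X$ gives the claim.

\noindent\fbox{$(ii)$} First let $A$ be strictly diagonally dominant, and set $N:=A(J,J)^{-1}A(J,J^c)$. Let $\norm y_\infty\leq1$ and $z:=Ny$, and let $i\in J$ maximize $|z_i|$. If $|z_i|>1$, the $i$-th equation of $A(J,J)z=A(J,J^c)y$ gives $|A_{ii}||z_i|\leq\sum_{l\neq i}|A_{il}||z_i|$, a contradiction. So $\norm{Ny}_\infty\leq1$, which is the claim. A general diagonally dominant matrix is a limit of strictly diagonally dominant ones. The corresponding matrices $N$ are bounded, and we pass to a convergent subsequence.
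\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dd}]
We may assume $r<n$. Split an SVD of $A$ as in \eqref{eq:split} with $k=r$, and put $t:=\sum_{s>r}\sigma_s^p$. Let $J$ and $\Pi$ be given by Lemma~\ref{lem:dd}$(i)$ for $U=U_1$ and $X=U_2\Sigma_2^{p/2}$. Note that $\norm X_F^2=t$.

The matrix $A(J,:)W_1=U_1(J,:)\Sigma_1$ is invertible, so $A(J,:)$ has rank $r$. By Lemma~\ref{lem:dd}$(ii)$, all its columns lie in the range of $A(J,J)$. Hence $J$ is admissible.

With $N$ as in Lemma~\ref{lem:dd}$(ii)$, define $Z\in\mathbb C^{n\times(n-r)}$ by $Z(J,:)=-N$ and $Z(J^c,:)=\Id$. Each of the $r$ rows of $N$ has Euclidean norm at most one, so
$$
\norm Z_2^2\leq1+\norm N_F^2\leq r+1 .
$$
We have $AZ=(A-A_J)(:,J^c)$ and $A(J,:)Z=0$, whence $\Pi AZ=0$. Since also $(\Id-\Pi)U_1=0$,
$$
AZ=(\Id-\Pi)AZ=(\Id-\Pi)X\,\Sigma_2^{1-p/2}\,W_2^*Z ,
$$
with the convention $\Sigma_2^0=\Id$. Let $1/q=1/p-1/2$. H\"older's inequality for Schatten norms gives
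\[
\norm{A-A_J}_{(p)}\leq\norm{(\Id-\Pi)X}_F\,\norm{\Sigma_2^{1-p/2}}_{(q)}\norm Z_2
\leq\sqrt{(r+1)t}\;t^{1/q}\sqrt{r+1}=(r+1)\,t^{1/p}.\qedhere
\]
\end{proof}

A set as in Lemma~\ref{lem:dd}$(i)$ is computed by the deterministic algorithm of \cite{osinsky}. Thus the set in Theorem~\ref{thm:dd} can be found with one SVD and $\mathcal O(rn^2)$ further operations.

\subsection{Sharpness}
\paragraph{The factor.}
Let $n=r+1$ and $A:=(r+1+h)\Id-\mathbf 1\mathbf 1^\top$ with $h>0$. This matrix is diagonally dominant and $\sigma_{r+1}(A)=h$. For $|J|=r$ the Schur complement is the scalar $h(r+1+h)/(1+h)$. Letting $h\to0$ shows that the factor $r+1$ is optimal for every $p\in[1,2]$.

\paragraph{The range of $p$.}
Let $n>2r+1$, and let $A$ be the invertible diagonally dominant matrix with rows
$$
A(i,:):=\begin{cases}(e_i-e_{i+1})^\top,& i\leq r,\\ e_{r+1}^\top,& i=r+1,\\ (e_i-e_1)^\top,& i>r+1.\end{cases}
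$$
It is a rank one modification of a bidiagonal matrix of spectral norm at most $2$. So $\sigma_2(A)\leq2$, and the best rank $r$ error in the Schatten $p$-norm is at most $2n^{1/p}$.

Let $J$ be admissible with $|J|\leq r$, and let $l\leq r+1$ be the smallest index outside $J$. The indicator vector $z$ of $\{1,\dots,l\}\cup\{i\in J:i>r+1\}$ satisfies $A(J,:)z=0$. Hence $(A-A_J)e_l=(A-A_J)z=Az$. This vector has the entry $-1$ at every $i>r+1$ outside $J$, so
$$
\norm{A-A_J}_{(p)}\geq\sqrt{n-2r-1}.
$$
For $p>2$ and fixed $r$, the ratio of the two errors is unbounded as $n\to\infty$.

\section{Outlook}
We have shown that a factor linear in $r$ for principal cross approximation in the nuclear norm does not require semidefiniteness. It is enough that the matrix be Hermitian, complex symmetric, accretive or diagonally dominant.

For diagonally dominant matrices both the constant and the range of Schatten norms are optimal. In Theorem~\ref{thm:main} only the order in $r$ is settled, and the best constant lies between $1+\sqrt2$ and $2^{26}$. It would be interesting to know whether the factor $(1+\sqrt2)r+1$ of Section~\ref{sec:lower1} is the worst case for Hermitian matrices.

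A second question is algorithmic. The pivot of Lemma~\ref{lem:step} is read off an SVD, but Lemma~\ref{lem:sample} is only an existence statement. We do not know how to evaluate efficiently the sums of volumes that it uses. A constructive version of that lemma would give a polynomial time counterpart of Theorem~\ref{thm:main} for generic matrices.

\begin{thebibliography}{99}

\bibitem{bw}
M.-A. Belabbas and P.~J. Wolfe.
Spectral methods in machine learning and new strategies for very large datasets.
{\em Proceedings of the National Academy of Sciences}, 106(2):369--374, 2009.

\bibitem{cnnp}
Y.~Chen, Y.~Nakatsukasa, A.~Narendran, and T.~Park.
Nystr\"om method for symmetric indefinite matrices.
{\em arXiv:2608.20531}, 2026.

\bibitem{arp}
A.~Cortinovis and D.~Kressner.
Adaptive randomized pivoting for column subset selection, DEIM, and low-rank approximation.
{\em arXiv:2412.13992}, 2024.

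\bibitem{ckm}
A.~Cortinovis, D.~Kressner, and S.~Massei.
On maximum volume submatrices and cross approximation for symmetric semidefinite and diagonally dominant matrices.
{\em Linear Algebra and its Applications}, 593:251--268, 2020.

\bibitem{dkm}
M.~Derezi\'nski, R.~Khanna, and M.~W. Mahoney.
Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method.
In {\em Advances in Neural Information Processing Systems}, volume~33, 2020.

\bibitem{drvw}
A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang.
Matrix approximation and projective clustering via volume sampling.
{\em Theory of Computing}, 2:225--247, 2006.

\bibitem{gt}
S.~A. Goreinov and E.~E. Tyrtyshnikov.
The maximal-volume concept in approximation by low-rank matrices.
{\em Contemporary Mathematics}, 280:47--52, 2001.

\bibitem{hj}
R.~A. Horn and C.~R. Johnson.
{\em Matrix Analysis}. Cambridge University Press, second edition, 2013.

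\bibitem{massei}
S.~Massei.
Some algorithms for maximum volume and cross approximation of symmetric semidefinite matrices.
{\em arXiv:2007.04858}, 2020.

\bibitem{np}
Y.~Nakatsukasa and T.~Park.
Randomized low-rank approximation for symmetric indefinite matrices.
{\em SIAM Journal on Matrix Analysis and Applications}, 44(3):1370--1392, 2023.

\bibitem{osinsky}
A.~Osinsky.
Close to optimal column approximations with a single SVD.
{\em arXiv:2308.09068}, 2023.

\bibitem{ullrich}
M.~Ullrich.
Skeleton approximation in the Chebyshev norm and Hilbert numbers.
{\em arXiv:2612.08098}, 2026.

\bibitem{zo}
N.~Zamarashkin and A.~Osinsky.
On the existence of a nearly optimal skeleton approximation of a matrix in the Frobenius norm.
{\em Doklady Mathematics}, 97:164--166, 2018.

\bibitem{zhang}
F.~Zhang.
Quaternions and matrices of quaternions.
{\em Linear Algebra and its Applications}, 251:21--57, 1997.

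\end{thebibliography}
\end{document}
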